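\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE \bf Robust Stability of Barrier-Based Model Predictive Control\\ Can Fail on Any Compact Set of Barrier Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The possible sets of barrier weights at which barrier-based model predictive control fails to be robustly stable are determined. We consider linear plants that are robustly stable in open loop, bounded polyhedral input constraints, the gradient recentered logarithmic barrier, and norm-bounded uncertainty that may be time-varying. The known Zames--Falb tests only improve as the weight grows. We show that the true set of destabilizing weights is compact and obeys no other restriction. For each horizon, every compact subset of $[0,\infty)$ occurs, with identity cost matrices, box constraints, scalar uncertainty and a multi-input plant of fixed order whose nominal closed loop is deadbeat at every weight. With rational data, exactly the effectively closed compact sets occur. In particular, robust stability at a given rational weight is undecidable for one fixed plant. A sequence of finite tests that is necessary and sufficient for robust stability is also given.
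\end{abstract}

\section{Introduction}
Barrier-based model predictive control (MPC) moves the constraints into the cost, where they appear as a barrier multiplied by a weight $\mu>0$~\cite{WH,FE}. The control law is smooth, and it tends to conventional constrained MPC as $\mu\to0$. The weight is a tuning parameter, and a larger weight is expected to give a more cautious and more robust loop. In this paper we ask which sets can occur as the set of robustly stabilizing weights.

The expectation is supported by the theory of integral quadratic constraints (IQCs)~\cite{MR}. Zames--Falb multipliers for conventional MPC were found in~\cite{HW,HL}. Petsagkourakis, Heath, Carrasco and Theodoropoulos~\cite{PHCT} extended them to barrier MPC. They showed that the slope bound of the controller decreases with $\mu$, and used this to certify larger margins against unstructured uncertainty. Their multipliers were recently rederived within a general framework in~\cite{SKB}. If such a test succeeds at one weight, then it succeeds at all larger weights. However, Zames--Falb tests can fail for stable loops~\cite{Kh}, so this does not tell us how the true stability region depends on $\mu$.

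We answer the question for the logarithmic barrier with bounded polyhedral input constraints. The plant is assumed robustly stable in open loop, and the uncertainty is any causal operator of bounded gain. The destabilizing weights always form a compact subset of $[0,\infty)$, where $\mu=0$ stands for conventional MPC (Theorem~\ref{thm:nec}). Conversely, every compact subset occurs, for a multi-input plant whose order depends only on the horizon (Theorem~\ref{thm:main}). For rational data there is exactly one further condition: an algorithm must be able to list open intervals that exhaust the complement. For instance, a loop with rational data can be robustly stable at every rational weight and yet fail for $99\%$ of the weights in $[1,2]$.

The closest results concern undecidability. Global stability is undecidable for saturated linear systems~\cite{BBKT}. This was transferred to ReLU controllers in~\cite{Ko}, and recently to conventional MPC by L\"ofberg~\cite{Lo}. Those proofs rely on piecewise affine control laws, and do not apply to the analytic law produced by a logarithmic barrier. Undecidability has also been reported for polynomial vector fields (see the account in~\cite{ZZG}), where the nonlinearity can be designed freely. Here the nonlinearity is prescribed, and one linear plant must work for all $\mu$ simultaneously. We obtain undecidability of robust stability for barrier MPC as a corollary.

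The main new tool is an identity between slopes of the barrier map (Lemma~\ref{lem:unit}). It lets a loop with a finite impulse response plant behave locally as an exact integrator over a whole interval of weights. Three ideas are taken from earlier work: the lossless S-procedure of~\cite{MT}, Hooper's method for controlling a machine from arbitrary initial configurations~\cite{Ho}, and the auxiliary state with which~\cite{Lo} realizes a prescribed feedback as an MPC law. Realization theorems in a similar spirit are known in symbolic dynamics~\cite{Hoc}.

Sections~\ref{sec:not} and~\ref{sec:form} fix the notation and the problem, and Section~\ref{sec:back} collects the background on computability. An exact stability test and the necessary conditions are derived in Section~\ref{sec:nec}. Section~\ref{sec:scalar} studies the scalar barrier map, from which the plants are built in Section~\ref{sec:plants}. Examples follow in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:conc}.

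\section{Notation}\label{sec:not}
The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. For a sequence $x$, the $l_2$ norm is $\|x\|$, and $\|x\|_n^2=\sum_{k=0}^n|x_k|^2$. Component $i$ of $u_k$ is $u_{i,k}$. The $i$th row of a matrix $L$ is $L_i$. A polytope is rational if it is defined by linear inequalities with rational coefficients. A function is called smooth at a point with $\mu=0$ if it has a smooth local extension to negative $\mu$.

\section{Formulation of the Problem}\label{sec:form}
For a nominal model $\hat x_{i+1}=A\hat x_i+B_u\hat u_i$ with $\hat x_0=x$, the MPC cost with horizon $N$ is
\begin{equation}\label{cost}
\frac12\sum_{i=1}^N\hat x_i^TQ\hat x_i+\frac12\sum_{i=0}^{N-1}\hat u_i^TR\hat u_i .
\end{equation}
Up to a term independent of the stacked input $U$, it equals $\frac12U^THU-\theta^TU$ with $H>0$ and $\theta=-Sx$. The constraint set $\mathcal U=\{U:L_iU\le1\text{ for all }i\}$ is assumed bounded. Its gradient recentered logarithmic barrier~\cite{WH} is
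\[
B(U)=\sum_i\big(-\ln(1-L_iU)-L_iU\big).
\]
For the unit box this is $-\sum_i\ln(1-U_i^2)$. The controller map is
\begin{equation}\label{phi}
\phi_\mu(\theta)=\arg\min_{U\in\mathcal U}\ \tfrac12U^THU-\theta^TU+\mu B(U),
\end{equation}
where the last term is omitted if $\mu=0$. With $E$ selecting the first input, the uncertain loop is
\begin{equation}\label{loop}
\begin{gathered}
x_{k+1}=Ax_k+B_uu_k+B_ww_k+d_k,\qquad v_k=Cx_k,\\
u_k=EU_k,\qquad U_k=\phi_\mu(-Sx_k),\qquad w=\Delta(v).
\end{gathered}
\end{equation}
The uncertainty lies in the set $\mathbf\Delta_b$ of causal operators with $\|\Delta(v)\|_n\le b\|v\|_n$ for all $v$ and $n$. Let $G_{vw}$ be the open-loop transfer function from $w$ to $v$.

\begin{definition}\label{def:adm}
The loop is admissible if $A$ is Schur stable, $C\ne0$, $b>0$ and $b\|G_{vw}\|_\infty<1$. It is robustly stable at $\mu$ if there is $\gamma$ such that
\[
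\|x\|^2\le\gamma\big(|x_0|^2+\|d\|^2\big)
\]
for all $x_0$, $d\in l_2$ and $\Delta\in\mathbf\Delta_b$. The destabilizing set consists of the weights $\mu\ge0$ at which the loop is not robustly stable.
\end{definition}

In Section~\ref{sec:nec} the matrices $H>0$ and $S$ are arbitrary. The state may therefore include an observer, which covers the output feedback example of~\cite{PHCT}. The plants of Section~\ref{sec:plants} use state feedback, with $H$ and $S$ obtained from (\ref{cost}).

\section{Background}\label{sec:back}
\subsection{Effectively Closed Sets}
\begin{definition}
A subset of $\R^n$ is effectively closed if some algorithm lists open boxes with rational corners whose union is its complement.
\end{definition}

We use Tarski's theorem~\cite{Ta}: the truth of a sentence built from polynomial inequalities with rational coefficients, Boolean operations and real quantifiers is decidable. We also need a standard universal set.

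\begin{lemma}\label{lem:univ}
There is an effectively closed $\Omega\subset\R^2$ such that every closed $Y\subset\R$ equals $\{t:(t,\omega)\in\Omega\}$ for some $\omega\in(0,1)$. If $Y$ is effectively closed, then $\omega$ can be taken rational.
\end{lemma}
\begin{IEEEproof}
Let $I_1,I_2,\dots$ list the rational open intervals. Let $O_j$ be the set of $\omega\in(\frac12,1)$ for which the fractional part of $4^j\omega$ exceeds $\frac12$; it is a finite union of rational open intervals. Obtain $\Omega$ by removing from $\R^2$ all sets $I_j\times O_j$, and also $I_j\times(2^{-i-1},2^{-i})$ whenever the $i$th program ($i\ge1$) prints $j$.

Given $Y$, take $\omega=0.2\,\omega_1\omega_2\cdots$ in base $4$, with $\omega_j=2$ if $I_j\cap Y=\emptyset$ and $\omega_j=1$ otherwise. Then $\omega\in O_j$ exactly when $I_j$ misses $Y$. If program $i$ lists the complement of $Y$, take instead $\omega=3\cdot2^{-i-2}$.
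\end{IEEEproof}

\subsection{Polyhedral Recursions}
The set $\Omega$ is fixed from now on. The next lemma adapts Hooper's construction~\cite{Ho} to a machine with real parameters. Note that no condition is placed on the initial point $\chi(0)$.

\begin{lemma}\label{lem:mach}
There is a finite union $\mathcal R$ of rational polytopes in $[0,1]^2\times[0,1]^r\times[0,1]^r$, for some $r$, with the following property. A point $\tau\in(0,1)^2$ lies in $\Omega$ if and only if some sequence $\chi$ satisfies $(\tau,\chi(j),\chi(j+1))\in\mathcal R$ for all $j\ge0$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:mach}.
\end{IEEEproof}

The set $\mathcal R$ is a coordinate projection of a set
\begin{equation}\label{mip}
\{z\in[-1,1]^{n_z}:\ Wz=W_0,\ \ |z_i|=1\text{ for }i\in\mathcal I\}
\end{equation}
with rational $W$ and $W_0$. This is the usual mixed-integer model of a union. One sign variable per polytope switches its inequalities on or relaxes them by a large constant, at least one polytope is switched on, and scaled slack variables turn the inequalities into equations. We denote the subvectors of $z$ that form the point of $\mathcal R$ by $(z_t,z_\omega,z_{\rm old},z_{\rm new})$.

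\section{Properties of the Destabilizing Set}\label{sec:nec}
Throughout this section the loop is admissible. The small gain theorem gives a constant $c_0$, independent of $\mu$ and $\Delta$, with
\begin{equation}\label{open}
\|x\|_n\le c_0\big(|x_0|+\|d\|_n+\|U\|_n\big).
\end{equation}
Put $s=LU$. Since $\mathcal U$ is bounded, $U^T\nabla B(U)=\sum_is_i^2/(1-s_i)\ge m|U|^2$ for some $m>0$. The optimality condition then gives the sector bound of~\cite{PHCT}, in the form
\begin{equation}\label{sector}
|\phi_\mu(\theta)|\le\frac{|\theta|}{\lambda_{\min}(H)+\mu m}.
\end{equation}

\begin{lemma}\label{lem:cont}
There is a constant $c$ such that $|\phi_{\mu'}(\theta)-\phi_\mu(\theta)|^2\le c\,|\mu'-\mu|\,|\theta|^2$ for all $\theta$ and all $\mu,\mu'\ge0$.
\end{lemma}
\begin{IEEEproof}
Let $\mu<\mu'$, with minimizers $U,U'$, and put $s=LU$, $s'=LU'$. Subtracting the optimality conditions and using monotonicity of $\nabla B$ (or the variational inequality if $\mu=0$) gives
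\[
(U'-U)^TH(U'-U)\le(\mu'-\mu)\nabla B(U')^T(U-U')=(\mu'-\mu)\sum_i\frac{s_i'(s_i-s_i')}{1-s_i'} .
\]
The $i$th term is positive only if $0<s_i'<s_i\le1$ or $s_i<s_i'<0$. In both cases it is at most $s_i^2$. Now apply (\ref{sector}).
\end{IEEEproof}

In the next theorem $x$ and $w$ are free variables, $v=Cx$, and $d$ denotes the residual
\[
d_k=x_{k+1}-Ax_k-B_uE\phi_\mu(-Sx_k)-B_ww_k .
\]

\begin{theorem}\label{thm:test}
For an admissible loop and $\mu\ge0$, the following are equivalent.
\begin{enumerate}
\item The loop is robustly stable at $\mu$.
\item There are $\gamma>0$ and $\lambda\ge0$ such that all finitely supported two-sided sequences $x,w$ satisfy
\begin{equation}\label{iqc}
\|x\|^2+\lambda\big(b^2\|v\|^2-\|w\|^2\big)\le\gamma\|d\|^2 .
\end{equation}
\item There are an integer $T\ge1$ and $\lambda\ge0$ such that all $x_0,\dots,x_T$ and $w_0,\dots,w_{T-1}$ satisfy
\begin{equation}\label{test}
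\sum_{k=0}^{T-1}\Big(|x_k|^2+\lambda\big(b^2|v_k|^2-|w_k|^2\big)\Big)\le\frac T4\Big(|x_0|^2+|x_T|^2+\sum_{k=0}^{T-1}|d_k|^2\Big).
\end{equation}
\end{enumerate}
Moreover, (\ref{iqc}) implies (\ref{test}) for every $T\ge8\gamma$.
\end{theorem}
\begin{IEEEproof}
$1)\Rightarrow2)$. With $\gamma$ from Definition~\ref{def:adm}, put $q_0=\|x\|^2-\gamma\|d\|^2$ and $q_1=b^2\|v\|^2-\|w\|^2$. Suppose $q_1>0$. Repeat $(x,w)$ periodically, with zeros between the copies. Choose the time origin where the running sum of $b^2|v_k|^2-|w_k|^2$ is least. Then $\|w\|_n\le b\|v\|_n$ for all $n$. Define $\Delta(\tilde v)_k=w_k$ if $\tilde v$ agrees with $v$ up to time $k$, and $\Delta(\tilde v)_k=0$ otherwise. This operator lies in $\mathbf\Delta_b$. Applying the stability bound over many periods, and dividing by their number, gives $q_0\le0$.

We now argue as in~\cite{MT}. The set of attainable pairs $(q_0,q_1)$ misses the open positive quadrant. It is closed under addition, since sequences can be placed far apart. Hence its rational convex combinations, and so its convex hull, also miss the quadrant. Separation gives nonnegative $\lambda_0,\lambda_1$, not both zero, with $\lambda_0q_0+\lambda_1q_1\le0$ for all pairs. As $C\ne0$, some pair has $q_1>0$. Thus $\lambda_0>0$, and (\ref{iqc}) follows.

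$2)\Rightarrow3)$. Keep $x_k,w_k$ for $0\le k<T$ and set all other samples to zero. This creates the residual $x_0$ at time $-1$ and replaces $d_{T-1}$ by $d_{T-1}-x_T$. So for every $T$, (\ref{test}) holds with $2\gamma$ in place of $T/4$.

$3)\Rightarrow2)$. Summing (\ref{test}) over all time shifts gives $\|x\|^2+2\lambda q_1\le\frac T2\|d\|^2$.

$2)\Rightarrow1)$. For a solution of (\ref{loop}), put $X_n=\|x\|_n^2-2\gamma(|x_0|^2+\|d\|^2)$. The truncation argument, with $\|w\|_n\le b\|v\|_n$, gives
\[
X_n\le2\gamma|x_{n+1}|^2=2\gamma(X_{n+1}-X_n).
\]
If some $X_n$ were positive, the sequence would grow exponentially. But $U_k$ is bounded, so $X_n=O(n)$ by (\ref{open}). Hence $X_n\le0$ for all $n$.
\end{IEEEproof}

\begin{theorem}\label{thm:nec}
The destabilizing set of an admissible loop is compact. If all the data are rational, it is also effectively closed.
\end{theorem}
\begin{IEEEproof}
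By (\ref{open}) and (\ref{sector}), all large weights are stabilizing. Suppose (\ref{iqc}) holds at $\mu$, and let $d'$ be the residual at $\mu'$. Lemma~\ref{lem:cont} gives $\|d\|^2\le2\|d'\|^2+c'|\mu'-\mu|\|x\|^2$ for some $c'$. So (\ref{iqc}) holds with $(4\gamma,2\lambda)$ at all $\mu'\ge0$ near $\mu$, and (\ref{test}) holds there with a common $T$. In particular the destabilizing set is closed.

For rational data, the optimality conditions describe the graph of $(\mu,\theta)\mapsto\phi_\mu(\theta)$ by a formula to which Tarski's theorem applies. Given $T$ and a rational open interval $I$, we can therefore decide whether (\ref{test}) holds, for some $\lambda\ge0$, at every $\mu\in I\cap[0,\infty)$. List the intervals that pass for some $T$. By the first paragraph their union is the complement of the destabilizing set.
\end{IEEEproof}

\begin{remark}\label{rem:zf}
In the tests of~\cite{PHCT,SKB} the weight enters only through $\tilde H=H+\mu mI$. Increasing it subtracts a nonnegative multiple of $M_{ZF}+M_{ZF}^*\ge0$ from the frequency domain inequality. These tests therefore cannot certify any weight below the largest destabilizing one. The tests (\ref{test}) certify every stabilizing weight, although we make no claim about their efficiency.
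\end{remark}

\section{Properties of the Scalar Barrier Map}\label{sec:scalar}
Let $\sigma=\sigma_\mu$ be the map (\ref{phi}) for $H=1$ and $\mathcal U=[-1,1]$. Thus $\sigma_0$ is the unit saturation, and for $\mu>0$ the map $\sigma$ is the inverse of $u\mapsto u+2\mu u/(1-u^2)$ on $(-1,1)$. In both cases $u=\sigma(\theta)$ satisfies
\begin{equation}\label{cubic}
(\theta-u)(1-u^2)=2\mu u .
\end{equation}
The map is odd, nondecreasing, $1$-Lipschitz, bounded by $1$ and concave on $[0,\infty)$. Its slope at the origin is $g=1/(1+2\mu)$. If $\mu>0$, then $\sigma''<0$ on $(0,\infty)$.

By Lemma~\ref{lem:cont}, $\sigma$ is jointly continuous in $(\mu,\theta)$. The implicit function theorem applied to (\ref{cubic}) shows that it is jointly smooth except at $(0,\pm1)$, and that
\begin{equation}\label{dmu}
\partial_\mu\sigma_\mu(\theta)\big|_{\mu=0}=-\frac1{\theta-1}\qquad(\theta>1).
\end{equation}

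\subsection{Two Gates}
Define
\[
\Gamma(a,e)=\tfrac12\big(\sigma(a+e)+\sigma(a-e)\big),\qquad D(a,e)=\sigma(a)-\Gamma(a,e).
\]
Both are odd in $a$ and even in $e$, and $D(a,0)=0$. The first blocks $a$ when $e$ is large, and the second blocks $a$ when $e$ is small.

\begin{lemma}\label{lem:gate}
Let $\mu\ge0$ and $a\ge0$.
\begin{enumerate}
\item $D(a,\cdot)$ is nondecreasing on $[0,\infty)$, and strictly increasing if $\mu>0$ and $a>0$.
\item $0\le\Gamma(a,e)\le\sigma(a)$ and $0\le D(a,e)\le\min\{\sigma(a),|e|\}$.
\item $\Gamma(a,e)\le1/(|e|-1)$ if $a\le1<|e|$.
\item $D(a,a)\le4a^3$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For almost all $e>0$ we have $\partial_eD=\frac12(\sigma'(|a-e|)-\sigma'(a+e))\in[0,\frac12]$, with strict positivity when $\mu,a>0$. Also $\Gamma=\frac12(\sigma(|e|+a)-\sigma(|e|-a))\ge0$. These prove 1) and 2). For $|e|>a$, concavity bounds the last expression by $a\,\sigma(|e|-a)/(|e|-a)$, which gives 3). Finally, (\ref{cubic}) can be written as $g\theta-u=gu^2(\theta-u)$, so $0\le g\theta-\sigma(\theta)\le\theta^3$ for $\theta\ge0$. Applying this to $D(a,a)=\sigma(a)-\frac12\sigma(2a)$ gives 4).
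\end{IEEEproof}

\subsection{A Unit Gain Independent of the Weight}
To detect arbitrarily small errors we will accumulate them. This calls for a loop gain of exactly one throughout an interval of weights. A stable plant has no integrator, so the gain must be made from slopes of $\sigma$, which vary with $\mu$. We use the slopes at the zeros of
\begin{equation}\label{e12}
e_1=y_1-2\sigma(y_1),\qquad e_2=y_2-3\sigma(y_2).
\end{equation}

\begin{lemma}\label{lem:unit}
For $i=1,2$, the function $e_i$ vanishes at $y_i\ne0$ if and only if $\mu<i/2$ and $|y_i|=\beta_i$, where
\[
\beta_1=2\sqrt{1-2\mu},\qquad\beta_2=3\sqrt{1-\mu}.
\]
For $0\le\mu<\frac12$ we have $\sigma'(\beta_1)=\mu$, $\sigma'(\beta_2)=\mu/(4-\mu)$ and
\begin{equation}\label{bezout}
\sum_{i=1}^2\rho_i(\mu)\big(\sigma'(\beta_i)-\sigma'(0)\big)=1,
\end{equation}
where $\rho_1=(\mu+4)(1+2\mu)/10$ and $\rho_2=(2\mu+7)(\mu-4)(1+2\mu)/20$.
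\end{lemma}
\begin{IEEEproof}
For $\mu=0$ the zeros and slopes are read off from the saturation. For $\mu>0$, substituting $\theta=(1+i)u\ne0$ in (\ref{cubic}) gives $1-u^2=2\mu/i$. The slopes follow from $1/\sigma'=1+2\mu(1+u^2)/(1-u^2)^2$. Hence
\[
\sigma'(\beta_1)-g=\frac{2\mu^2+\mu-1}{1+2\mu},\qquad
\sigma'(\beta_2)-g=\frac{2(\mu^2+\mu-2)}{(4-\mu)(1+2\mu)},
\]
and (\ref{bezout}) is the identity $(\mu+4)(2\mu^2+\mu-1)-(2\mu+7)(\mu^2+\mu-2)=10$.
\end{IEEEproof}

The coefficients in (\ref{bezout}) depend on $\mu$, but they can be produced by $\sigma$ itself. Indeed, $\psi(p)=\sigma(y_1+p)-\sigma(y_1)$ has slope $\mu$ at $p=0$ when $|y_1|=\beta_1$. Let $\rho_i[p]$ be obtained from the polynomial $\rho_i$ by replacing each power $\mu^l$ with the $l$th iterate of $\psi$ at $p$, the zeroth iterate being $p$. Put
\begin{equation}\label{J}
J(y_1,y_2,p)=\sum_{i=1}^2\Big(\sigma\big(y_i+\rho_i[p]\big)-\sigma(y_i)-\sigma\big(\rho_i[p]\big)\Big).
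\end{equation}
This expression uses only $\sigma$ and fixed rational coefficients. It satisfies $J(y_1,y_2,0)=0$ and $|J|\le2(|y_1|+|y_2|)$. By (\ref{bezout}), $\partial_pJ=1$ when $p=0$, $|y_1|=\beta_1$ and $|y_2|=\beta_2$.

\begin{lemma}\label{lem:drift}
For each $\eta\in(0,1]$ there are $\delta\in(0,\eta)$ and a positive integer $K_p$ with the following property. Let $\mu\ge0$ and $\eta\le|y_1|,|y_2|\le4$. Let $e$ be any vector whose first two entries are (\ref{e12}), and put
\begin{equation}\label{pplus}
p^+=J(y_1,y_2,p)+K_p\Big(D(y_2,p)+\sum_iD(y_2,e_i)\Big).
\end{equation}
If $|p|\le\delta$ and $|e|_\infty\le\delta$, then $\sgn(y_2)\,(p^+-p)\ge\mu|e|^2$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:drift}.
\end{IEEEproof}

\section{Plants with a Prescribed Destabilizing Set}\label{sec:plants}
The construction has three parts. A system of equations has an infinite nondegenerate solution only when the weight lies in the prescribed set. A latch stays on indefinitely only if the uncertainty supplies such a solution, at least asymptotically. The latch is in turn the only input to the uncertainty.

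In the first two subsections $Z$ is a compact subset of $[0,\frac14]$. General sets are obtained by scaling in the third.

\subsection{Equations that Test the Weight}
The ratio
\[
t(\mu)=\frac{\beta_1}{\beta_2}=\frac23\sqrt{\frac{1-2\mu}{1-\mu}}
\]
maps $[0,\frac12)$ bijectively onto $(0,\frac23]$, with inverse $(4-9t^2)/(8-9t^2)$. So $t(Z)$ is closed, and it is effectively closed if $Z$ is. Choose $\omega$ for $Y=t(Z)$ by Lemma~\ref{lem:univ}.

Let $y=(y_1,y_2,z,z')\in\R^{2+2n_z}$, and let $\bar y$ be a second such vector, which will hold the previous value of $y$. Define $e(\bar y,y)$ as the vector with entries (\ref{e12}) followed by
\begin{equation}\label{errors}
\begin{gathered}
y_2-\bar y_2,\quad z_t-y_1,\quad z_\omega-\omega y_2,\quad z_{\rm old}-\bar z_{\rm new},\quad Wz-W_0y_2,\quad z_i'\ \ (i\in\mathcal I),\\
D(y_2,z_i)+D(y_2,z_i')-D(y_2,y_2)\quad(1\le i\le n_z).
\end{gathered}
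\end{equation}
Call a sequence $y(0),y(1),\dots$ \emph{consistent} if $y_1(j)y_2(j)\ne0$ and $e(y(j-1),y(j))=0$ for all $j\ge1$.

\begin{lemma}\label{lem:cons}
If $\mu\in Z$, there is a consistent sequence with $y_1\equiv\beta_1$, $y_2\equiv\beta_2$ and $|y(j)|_\infty\le3$. Conversely, if $\mu>0$ and a consistent sequence exists, then $\mu\in Z$.
\end{lemma}
\begin{IEEEproof}
Let $\mu\in Z$. Apply Lemma~\ref{lem:mach} to $\tau=(t(\mu),\omega)$. Lift each point $(\tau,\chi(j),\chi(j+1))$ to the set (\ref{mip}) and multiply by $\beta_2$ to obtain $z(j)$. Since $|z_i|\le\beta_2$, Lemma~\ref{lem:gate} and continuity give $z_i'\in[0,\beta_2]$ for which the last line of (\ref{errors}) vanishes. We take $z_i'=0$ whenever $|z_i|=\beta_2$. All the entries of $e$ are then zero.

Conversely, Lemma~\ref{lem:unit} gives $\mu<\frac12$ and $|y_i(j)|=\beta_i$ for $i=1,2$ and $j\ge1$, and $y_2$ is constant. By strict monotonicity of $D(|y_2|,\cdot)$ we have $|z_i|\le|y_2|$, with equality for $i\in\mathcal I$. Hence $z(j)/y_2$ lies in (\ref{mip}). With $\chi(j)=z_{\rm old}(j)/y_2$, it follows that
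\[
\big(y_1(j)/y_2,\ \omega,\ \chi(j),\ \chi(j+1)\big)\in\mathcal R\qquad(j\ge1).
\]
Points of $\mathcal R$ are nonnegative, so the first entry is $t(\mu)$. Lemma~\ref{lem:mach} gives $t(\mu)\in t(Z)$.
\end{IEEEproof}

\subsection{The Latch}
We define a recursion $\zeta^+=\Phi(\zeta,y)=(a^+,p^+,y)$ with state $\zeta=(a,p,\bar y)$ and input $|y|_\infty\le4$. The scalar $p^+$ is given by (\ref{pplus}) with $e=e(\bar y,y)$. To define $a^+$, set $\nu=0$ if $0\in Z$ and $\nu=1$ otherwise, and put
\[
\iota=2\sigma(y_1)-2\nu\,\sigma(\sigma(y_1)).
\]
Start from $s=\sigma(a)$. Replace $s$ successively by
\[
D(s,y_1),\quad D(s,y_2),\quad D(s,\iota),\quad\Gamma(s,K_ep),
\]
and then by $\Gamma(s,K_ee_i)$ for each entry of $e$ in turn. With the final value of $s$, put
\[
a^+=K_aD(s,s).
\]

The constants are chosen in the following order. Suppose first that $\mu\in Z$, $y_1=\beta_1$, $y_2=\beta_2$, $p=0$, $e=0$ and $a\ge1$. Then $D(s,s)$ does not depend on $K_e$. It is a continuous function of $\mu$ and the starting value $s_0=\sigma(a)$ on the compact set $\{\mu\in Z,\ \sigma_\mu(1)\le s_0\le1\}$. It is positive for $\mu>0$, by Lemma~\ref{lem:gate} and $\iota>0$. If $\mu=0\in Z$, then $\iota=2$, $s=1$ and $D(s,s)=\frac12$. Hence we can fix a positive integer $K_a$ such that
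\begin{equation}\label{on}
a^+\ge1\quad\text{in all these cases.}
\end{equation}
Next put $\eta=1/(4K_a)$ and take $\delta,K_p$ from Lemma~\ref{lem:drift}. Finally take an integer $K_e\ge(1+1/\eta)/\delta$.

Call a step \emph{active} if
\[
\min\{|a|,|y_1|,|y_2|,|\iota|\}\ge\eta\quad\text{and}\quad\max\{|p|,|e|_\infty\}\le\delta .
\]
By Lemma~\ref{lem:gate}, no gate increases $|s|$, and at an inactive step the final value satisfies $|s|\le\min\{|a|,\eta\}$. Since $|a^+|\le4K_a|s|^3$, we have for all $\mu\ge0$
\begin{equation}\label{off}
|a^+|\le K_a\ \text{ at every step},\qquad|a^+|\le\tfrac12\min\{|a|,\eta\}\ \text{ at inactive steps}.
\end{equation}

\begin{lemma}\label{lem:latch}
For each $\mu\in[0,\infty)\setminus Z$ there is a constant $c$ such that every solution of
\begin{equation}\label{pert}
\zeta(j+1)=\Phi(\zeta(j),y(j))+\varepsilon(j),\qquad\zeta(0)=0,\qquad|y(j)|_\infty\le4,
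\end{equation}
satisfies $\|a\|\le c\|\varepsilon\|$.
\end{lemma}
\begin{IEEEproof}
We claim that, for some $n$, any $n$ consecutive active steps include one with $|\varepsilon(j)|>1/n$. If $\mu=0$, then $\nu=1$ and $\iota\equiv0$, so no step is active.

Let $\mu>0$ and suppose that the claim fails for every $n$. After its first step, each offending segment lies in a fixed compact set. Activity is a closed condition, so a diagonal argument gives an infinite solution with $\varepsilon=0$ in which every step is active. The entry $y_2-\bar y_2$ of $e$ keeps the sign of $y_2$ constant, because $\delta<\eta$. Summing the inequality of Lemma~\ref{lem:drift} gives $\mu\sum_j|e(j)|^2\le2\delta$, so $e(j)\to0$. A pointwise limit of time shifts of $y$ is then consistent. Lemma~\ref{lem:cons} gives $\mu\in Z$, a contradiction.

Let $\mathcal A$ be the set of active steps. By (\ref{off}), each maximal run of active steps is immediately preceded by a step with $|\varepsilon|\ge\eta/2$. Divide each run into blocks of length $n$ and at most one shorter block. The claim yields
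\[
\#\mathcal A\le n\big(4/\eta^2+n^2\big)\|\varepsilon\|^2 .
\]
By (\ref{off}) again, $|a(j+1)|\le\frac12|a(j)|+K_a\mathbf 1_{\mathcal A}(j)+|\varepsilon(j)|$. Therefore $\|a\|\le2K_a\sqrt{\#\mathcal A}+2\|\varepsilon\|$.
\end{IEEEproof}

\subsection{Realization as Barrier MPC}
\begin{theorem}\label{thm:main}
Let $N\ge1$ and let $Z\subset[0,\infty)$ be compact. There is a multi-input plant with nilpotent $A$, scalar $v$ and $w$, $C\ne0$ and $G_{vw}=0$, such that state feedback barrier MPC with horizon $N$, $Q=I$, $R=I$ and constraints $|u|_\infty\le1$ has the following properties.
\begin{enumerate}
\item For every $\mu\ge0$, the nominal loop ($w=0$, $d=0$) reaches the origin from every initial state in a fixed number of steps.
\item If $\mu\notin Z$, the loop is robustly stable for every bound $b$.
\item If $\mu\in Z$, there are an initial state and gains $\Delta_k\in[-1,1]$ such that the solution with $w_k=\Delta_kv_k$ and $d=0$ does not tend to zero.
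\end{enumerate}
The dimensions of the plant depend only on $N$. If $Z$ is effectively closed, the plant can be taken rational.
\end{theorem}
\begin{IEEEproof}
Choose a positive integer $\kappa$ such that $Z/h\subset[0,\frac14]$, where $h=N+1+\kappa^2$. Construct $\Phi$ for the set $Z/h$. In this proof $\sigma$ means $\sigma_{\mu/h}$.

\emph{The plant.} Generate the input of $\Phi$ as $y_i=4\sigma(w_i)$. One step of the recursion then consists of linear operations and a fixed number $n$ of evaluations of $\sigma$. Call their results $u_1,\dots,u_n$, in order of evaluation. Each of $a^+$, $p^+$ and $y$ is a linear combination of these results, so $\zeta(j)=\Lambda u(j-1)$ for a matrix $\Lambda$. The recursion therefore takes the form
\begin{equation}\label{net}
u_i(j)=\sigma\Big(\sum_{l<i}\alpha_{il}u_l(j)+\sum_{l=1}^n\alpha'_{il}u_l(j-1)+\alpha''_iw_i(j)\Big).
\end{equation}
The coefficients do not depend on $\mu$, and they are rational if $\omega$ is. The number $n$ does not depend on $Z$.

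Put $P=nN$. The plant has $n$ inputs, and its state consists of delay registers and one further vector $\xi\in\R^n$:
\[
x_k=(u_{k-1},\dots,u_{k-2P},\ w_{k-1},\ \xi_k).
\]
Define the following linear functions of the registers:
\begin{align*}
\vartheta_{i,k}&=\sum_{l<i}\alpha_{il}u_{l,k-(i-l)N}+\sum_{l=1}^n\alpha'_{il}u_{l,k-(n+i-l)N}+\alpha''_iw_{k-1},\\
v_k&=2\sum_{i=1}^P\hat a_{k-i},\qquad\text{where }\ \hat a_k=\sum_{l=1}^n\Lambda_{1l}u_{l,k-(n-l)N}.
\end{align*}
Following the idea of~\cite[Proposition 7]{Lo}, let $\xi_{k+1}=\kappa u_k-(h/\kappa)\vartheta_k$. No state update depends on $\xi$, so $A$ is nilpotent. Also $G_{vw}=0$ and $C\ne0$.

The first predicted input $u$ appears in (\ref{cost}) once in the input cost, $N$ times in the registers and once in $\xi$. It appears nowhere else, because $\vartheta$ reads inputs only with delays of at least $N$. So $u$ minimizes
\[
\frac{N+1}2|u|^2+\frac12\Big|\kappa u-\frac h\kappa\vartheta_k\Big|^2-\mu\sum_i\ln(1-u_i^2)
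\]
over the unit box, which gives $u_{i,k}=\sigma(\vartheta_{i,k})$. For each $k_0\in\{0,\dots,P-1\}$ put
\[
u_i(j)=u_{i,\,k_0+jP+iN},\qquad w_i(j)=w_{k_0+jP+iN-1}.
\]
When the registers hold the true past signals, these satisfy (\ref{net}). Thus the closed loop runs $P$ interleaved copies of the recursion, and $\hat a_{k_0+jP}$ is the value $a(j)$ in copy $k_0$.

\emph{Property 1.} If $d=0$, the registers hold the true past signals after $2P$ steps. We have $\Phi(\zeta,0)=0$ for every $\zeta$, and all the evaluations of $\sigma$ vanish when $\zeta=0$ and $w=0$. So $u$, and then $x$, vanishes after a fixed number of steps.

\emph{Property 2.} Write $\varrho=|x_0|+\|d\|$. Below, $c$ denotes constants that depend only on the plant and $\mu$. Extend $u$ and $w$ by zero to negative times. The registers differ from the corresponding delayed signals by an error of $l_2$ norm at most $c\varrho$. Since $\sigma$ is Lipschitz and each step has finitely many evaluations, each copy, started at $j=-1$, satisfies (\ref{pert}) with $\|\varepsilon\|\le c\varrho$.

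Lemma~\ref{lem:latch} gives $\|a\|\le c\varrho$ in each copy, whatever the signal $w$. Hence $\|v\|\le c\varrho$ and $\|w\|\le cb\varrho$. By (\ref{J}) and Lemma~\ref{lem:gate} we have $|p^+|\le c|y|$, and also $|y(j)|\le4|w(j)|$. So $\|\zeta\|\le c(1+b)\varrho$. The same bound follows for $u$ by the Lipschitz property, and then for $x$.

\emph{Property 3.} Take the consistent sequence of Lemma~\ref{lem:cons}. Choose the samples of $w$ read by copy $0$ so that $4\sigma(w_i(j))=y_i(j)$, and set all other samples to zero. As $|y_i|/4\le\frac34$ and $\mu/h\le\frac14$, (\ref{cubic}) gives $|w_k|\le\frac34+\frac67<2$.

Start copy $0$ from $\zeta(1)=(1,0,y(0))$. Then $e\equiv0$ and $p\equiv0$, and (\ref{on}) gives $a(j)\ge1$ for all $j\ge1$. Start the other copies from $\zeta(1)=0$; in them $a\equiv0$ by (\ref{off}). For all sufficiently large $k$, the signals so defined satisfy the closed-loop equations with $d=0$, and $v_k\ge2>|w_k|$. Take the state at such a time as the initial state, and put $\Delta_k=w_k/v_k$.
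\end{IEEEproof}

\begin{corollary}\label{cor:class}
A subset of $[0,\infty)$ is the destabilizing set of an admissible loop if and only if it is compact. It is the destabilizing set of an admissible loop with rational data if and only if it is compact and effectively closed.
\end{corollary}
\begin{IEEEproof}
Combine Theorem~\ref{thm:nec} with Theorem~\ref{thm:main}, taking $b=1$.
\end{IEEEproof}

\begin{remark}
In Property 3 the registers can also be loaded from rest, by adding finitely many nonzero samples to $u$ and $w$. The instability therefore does not depend on allowing disturbances in every state.
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{A Loop with Two Inputs}
The plants of Theorem~\ref{thm:main} are large, but a small plant already shows that a barrier can do harm. Take $N=\kappa=1$, so that $h=3$. Use two delay registers and the auxiliary state $\xi$ as above to realize
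\[
u_{1,k}=\sigma\big(\tfrac92(u_{1,k-2}-u_{2,k-1})\big),\qquad u_{2,k}=\sigma(u_{1,k-1}),\qquad\sigma=\sigma_{\mu/3}.
\]
There is no uncertainty. After an initial transient, $u_{1,k}=\sigma\big(\frac92(u_{1,k-2}-\sigma(u_{1,k-2}))\big)$. Conventional MPC is deadbeat, because saturation fixes $[-1,1]$.

For $\mu>0$ the linearized two-step gain is $\frac92g(1-g)$ with $g=3/(3+2\mu)$. The origin is therefore unstable for $\frac34<\mu<3$. For $\mu>\frac{21}4$ the loop is globally exponentially stable, since $|u_{1,k}|\le\frac92g|u_{1,k-2}|$ and $\frac92g<1$.

\subsection{Consequences for Tuning}
\begin{corollary}\label{cor:ex}
For each horizon, and with $b=1$, each of the following occurs for some fixed rational plant of the kind in Theorem~\ref{thm:main}.
\begin{enumerate}
\item No algorithm decides, given a rational $\mu\in[1,2]$, whether the loop is robustly stable at $\mu$.
\item The loop is robustly stable at every rational $\mu\ge0$, but the destabilizing weights in $[1,2]$ have Lebesgue measure greater than $0.99$.
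\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For 1), let $Z$ consist of $1$ and the points $1+1/i$ for which the $i$th program never halts. Its complement is listed by the intervals between and outside the points $1$ and $1+1/i$, together with a small interval around $1+1/i$ as soon as program $i$ halts. For 2), enumerate the rationals and remove from $[1,2]$ the open interval of length $2^{-i}/200$ centered at the $i$th. Both sets are compact and effectively closed.
\end{IEEEproof}

In the first example each weight either tolerates every bound $b$ or fails at $b=1$. The robustness margin therefore cannot be computed even to within a constant factor. Nor is there a computable bound on the length $T$ needed in (\ref{test}).

\section{Conclusion}\label{sec:conc}
For logarithmic barrier MPC with bounded polyhedral input constraints and a plant that is robustly stable in open loop, large weights are always stabilizing, and robust stability survives small changes of the weight. Nothing more holds in general, apart from effective closedness of the destabilizing set for rational data. The monotone improvement seen with Zames--Falb multipliers is thus a property of those certificates, and one practical reason to use them.

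The realization theorem uses many inputs, a time-varying uncertainty and a cost without a stabilizing terminal penalty. We have not determined which sets occur for single-input plants, for time-invariant uncertainty, or for designs with such a penalty.

\begin{thebibliography}{99}
\bibitem{WH} A.~G. Wills and W.~P. Heath, ``Barrier function based model predictive control,'' \emph{Automatica}, vol.~40, no.~8, pp.~1415--1422, 2004.
\bibitem{FE} C.~Feller and C.~Ebenbauer, ``Relaxed logarithmic barrier function based model predictive control of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~3, pp.~1223--1238, 2017.
\bibitem{MR} A.~Megretski and A.~Rantzer, ``System analysis via integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~6, pp.~819--830, 1997.
\bibitem{HW} W.~P. Heath and A.~G. Wills, ``Zames--Falb multipliers for quadratic programming,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~10, pp.~1948--1951, 2007.
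\bibitem{HL} W.~P. Heath and G.~Li, ``Multipliers for model predictive control with structured input constraints,'' \emph{Automatica}, vol.~46, no.~3, pp.~562--568, 2010.
\bibitem{PHCT} P.~Petsagkourakis, W.~P. Heath, J.~Carrasco, and C.~Theodoropoulos, ``Input-output stability of barrier-based model predictive control,'' arXiv:1903.03154, 2019. Journal version: ``Robust stability of barrier-based model predictive control,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~4, pp.~1879--1886, 2021.
\bibitem{SKB} R.~Shima, T.~Kato, and F.~Bullo, ``An implicit Lur'e framework for IQC analysis of regularized MPC,'' arXiv:2612.16138, 2026.
\bibitem{Kh} A.~Kharitenko, ``Existence of stable Lur'e systems for which the O'Shea--Zames--Falb stability test fails,'' arXiv:2607.23599, 2026.
\bibitem{BBKT} V.~D. Blondel, O.~Bournez, P.~Koiran, and J.~N. Tsitsiklis, ``The stability of saturated linear dynamical systems is undecidable,'' \emph{J. Comput. Syst. Sci.}, vol.~62, no.~3, pp.~442--462, 2001.
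\bibitem{Ko} M.~Korda, ``Stability and performance verification of dynamical systems controlled by neural networks: Algorithms and complexity,'' \emph{IEEE Control Syst. Lett.}, vol.~6, pp.~3265--3270, 2022.
\bibitem{Lo} J.~L\"ofberg, ``The global asymptotic stability problem for linear MPC is undecidable,'' arXiv:2609.09930, 2026.
\bibitem{ZZG} Y.~Zhao, T.~Zhao, and T.~Gan, ``Limits of polynomial converse Lyapunov theory: Global nonexistence and exponential degree complexity,'' arXiv:2612.03890, 2026.
\bibitem{MT} A.~Megretski and S.~Treil, ``Power distribution inequalities in optimization and robustness of uncertain systems,'' \emph{J. Math. Syst. Estim. Control}, vol.~3, no.~3, pp.~301--319, 1993.
\bibitem{Ho} P.~K. Hooper, ``The undecidability of the Turing machine immortality problem,'' \emph{J. Symbolic Logic}, vol.~31, no.~2, pp.~219--234, 1966.
\bibitem{Hoc} M.~Hochman, ``On the dynamics and recursive properties of multidimensional symbolic systems,'' \emph{Invent. Math.}, vol.~176, pp.~131--167, 2009.
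\bibitem{Ta} A.~Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\bibitem{SS} H.~T. Siegelmann and E.~D. Sontag, ``On the computational power of neural nets,'' \emph{J. Comput. Syst. Sci.}, vol.~50, no.~1, pp.~132--150, 1995.
\bibitem{COT} J.~Cassaigne, N.~Ollinger, and R.~Torres-Avil\'es, ``A small minimal aperiodic reversible Turing machine,'' \emph{J. Comput. Syst. Sci.}, vol.~84, pp.~288--301, 2017.
\end{thebibliography}

\appendices
\section{Proof of Lemma~\ref{lem:mach}}\label{app:mach}
Coding stacks by real numbers is standard~\cite{SS}. The recursive restarts follow the idea of~\cite{Ho}, and the back-and-forth motion resembles that of~\cite{COT}.

\emph{Stack programs.} A program has finitely many control states and finitely many stacks, each represented by a number $X\in[0,1]$. There are three kinds of instruction.
\begin{itemize}
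\item Pushing a bit $s$ replaces $X$ by $(X+2s)/3$.
\item Popping returns $0$ and leaves $3X$ if $X\le\frac13$. It returns $1$ and leaves $3X-2$ if $X\ge\frac23$. Otherwise the run stops. The next control state may depend on the bit.
\item A test forms numbers $l_1,r_1,l_2,r_2$, each the mean of its own pair of stacks. The run stops if $\tau\in(l_1,r_1)\times(l_2,r_2)$ and continues otherwise.
\end{itemize}
Under pushes and pops, every $X$ behaves as a finite or infinite binary word. Let $\chi$ consist of the stack values and a rational code for the control state. The one-step relation of a program is then a finite union of rational polytopes in $(\tau,\chi,\chi^+)$. We need a program that has an infinite run, from some configuration, exactly when $\tau\in\Omega$.

\emph{An enumerator.} By pushing bits on a pair of stacks we can prescribe any number of leading ternary digits of their mean. So the mean can be placed in any interval $[i3^{-j},(i+1)3^{-j}]\subset[0,1]$, whatever the stacks held before.

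Two stacks can simulate a Turing machine. Hence there is a program $\mathcal E$ that lists all quadruples $(V_1,V_1',V_2,V_2')$ of such intervals for which
\[
\operatorname{conv}(V_1\cup V_1')\times\operatorname{conv}(V_2\cup V_2')
\]
lies in one of the boxes listing the complement of $\Omega$. For each quadruple it places $l_i$ in $V_i$ and $r_i$ in $V_i'$, and performs a test. By first pushing bottom markers, we arrange that $\mathcal E$ never pops a bit that it has not pushed, and that it stops only at a failed test.

Start $\mathcal E$ in its initial control state with arbitrary stacks. If $\tau\in\Omega$, it never stops. If $\tau\in(0,1)^2\setminus\Omega$, some listed quadruple has $\max V_i<\tau_i<\min V_i'$ for $i=1,2$. So $\mathcal E$ stops within a number $n_0$ of instructions that does not depend on the initial stacks.

\emph{Restarts.} It remains to deal with arbitrary initial control states. Add a record stack, and a two-sided tape of blank or marked cells, held in two further stacks. If these hold finite words, regard the tape as extended by blanks; an attempt to enter the extension stops the run.

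Let $q$ be the control state of $\mathcal E$. The operation \textsc{Step} executes one instruction of $\mathcal E$ and records the previous $q$ and any popped bit. The operation \textsc{Undo} pops such a record and reverses the instruction. For a direction $o=\pm1$, the procedure $\textsc{Sweep}(o)$ is:
\begin{enumerate}
\item Mark the current cell, record $q$, and reset $q$ to the initial state of $\mathcal E$.
\item Move by $o$. While the current cell is blank: \textsc{Step}; $\textsc{Sweep}(-o)$; move by $o$.
\item Move by $-o$. While the current cell is blank: $\textsc{Sweep}(-o)$; \textsc{Undo}; move by $-o$.
\item Erase the mark in the current cell, restore $q$ from the record stack, and return.
\end{enumerate}
Return addresses are also kept on the record stack, and an invalid record stops the run. The direction is kept in the finite control and is reversed at each call and return. This is a stack program, and we let $\mathcal R$ be its one-step relation.

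The \emph{width} of a call is the number, possibly infinite, of consecutive blank cells next to the head in direction $o$. A call of finite width $n$ makes nested calls of widths $0,\dots,n-1,n-1,\dots,0$. By induction, a call of finite width made on a blank cell returns with the head, the tape, the stacks and $q$ restored, unless the run stops. Consequently a call of width at least $n$ executes the first $n$ instructions of $\mathcal E$, unless the run stops.

If $\tau\in\Omega$, a call on an entirely blank tape gives an infinite run. Now let $\tau\notin\Omega$, and suppose that there is an infinite run. Discard an initial segment so that it starts at one of the two while-conditions. Every call made after this has width less than $n_0$, so it returns and restores the configuration. Omit these calls. What remains is an infinite run that never marks a cell.

In this run, the $i$th consecutive iteration of line 2 makes a call of width at least $i-1$. If line 3 has $i$ consecutive iterations, the first of them does so. Both loops therefore terminate, and line 4 is executed infinitely often.

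Let $I_i$ be the maximal blank interval containing the head just after the $i$th execution of line 4. The next execution erases a mark adjacent to $I_i$, which the head has reached from $I_i$ by moving in direction $-o$. Thus $I_{i+1}$ strictly contains $I_i$, and $I_i$ has at least $i$ cells. After this execution the direction is reversed, and there are two cases.
\begin{itemize}
\item If control returns to line 3, the head moves back into $I_i$. The next call points across $I_i$ and has width at least $i-1$.
\item If control returns to line 2, the head continues to the mark bounding $I_{i+1}$ and turns. The first call of line 3 points across $I_{i+1}$ and has width at least $i$.
\end{itemize}
For $i>n_0$ either case is a contradiction. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}
For $0\le\delta\le\eta/2$, let $\mathcal V_\delta$ be the set of $(\mu,y_1,y_2)$ with $\mu\ge0$, $\eta\le|y_i|\le4$ and $|e_i|\le\delta$ for $i=1,2$. Since $|e_1|\ge(1-2g)|y_1|$, its points have $\mu\le\frac32$. So the sets $\mathcal V_\delta$ are compact, and they decrease to $\mathcal V_0$ as $\delta\to0$.

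Fix a point of $\mathcal V_0$, with weight $\mu_0$. By Lemma~\ref{lem:unit}, $\mu_0<\frac12$ and $|y_i|=\beta_i$. For nearby points and small $p$, all arguments of $\sigma$ in $J$ are close to $0$, $\pm\beta_1$ or $\pm\beta_2$. If $\mu_0=0$ these are $0$, $\pm2$ and $\pm3$. So $J$ is smooth there in every case. At the fixed point,
\[
\frac{\partial e_1}{\partial y_1}=1-2\mu_0>0,\qquad\frac{\partial e_2}{\partial y_2}=\frac{4-4\mu_0}{4-\mu_0}>0,
\]
so $(\mu,e_1,e_2,p)$ are local coordinates.

The function $J-p$ vanishes when $p=0$. By (\ref{bezout}), its derivative in $p$ vanishes when $e_1=e_2=p=0$. Thus its value and its gradient in $(e_1,e_2,p)$ vanish along the $\mu$-axis. Its second derivatives in $(e_1,e_2,p)$ are locally bounded by a multiple of $\mu$. This is clear if $\mu_0>0$. If $\mu_0=0$, then on the slice $\mu=0$ we have locally $\psi\equiv0$ and
\[
J=-\big(\rho_1(0)+\rho_2(0)\big)p=p,
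\]
so these derivatives vanish on the slice. Taylor's theorem now gives, locally,
\begin{equation}\label{est1}
|J-p|\le c_1\mu\,(p^2+e_1^2+e_2^2).
\end{equation}

Next, $-\sigma_\mu''(\theta)\ge2c_2\mu$ for some $c_2>0$ and all $(\mu,\theta)$ near $(\mu_0,\beta_2)$. For $\mu_0>0$ this follows from $\sigma''<0$. For $\mu_0=0$ it follows from $\sigma_0''=0$ near $\theta=3$ and from (\ref{dmu}), which gives $\partial_\mu\sigma''=-2/(\theta-1)^3$ at $\mu=0$. Hence, locally and for small $|s|$,
\begin{equation}\label{est2}
\sgn(y_2)\,D(y_2,s)\ge c_2\mu s^2 .
\end{equation}

By compactness, (\ref{est1}) and (\ref{est2}) hold with common constants on a neighborhood of $\mathcal V_0$, for all sufficiently small $|p|$ and $|s|$. Choose $\delta>0$ so that this neighborhood contains $\mathcal V_\delta$ and $|p|,|s|\le\delta$ suffices. Any integer $K_p\ge(1+c_1)/c_2$ then gives $\sgn(y_2)(p^+-p)\ge\mu(p^2+|e|^2)$. \hfill$\blacksquare$

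\end{document}
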